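\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\inter}{int}

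\title{Totally geodesic submanifolds of Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-dimensional submanifolds $\Lambda$ of Wasserstein space whose geodesic distance $\W_\Lambda$ agrees locally with the ambient distance $\W$. The classical examples are flat families, on which linearized optimal transport is exact, and elliptical families, which carry the Bures--Wasserstein metric. We construct further examples in the plane, indexed by an integer $q\ge1$. They have explicit, generally nonlinear, optimal transport maps, and their geometry is that of $\C^2$ modulo a circle acting with weights $(1,q)$. We then prove that the list is complete. For smooth velocity fields and arbitrary densities on compact connected planar domains, every totally geodesic submanifold is flat or is one of these twisted families. For $d\ge3$ we prove that a totally geodesic submanifold that can stretch its measures in every direction is elliptical. Neither result assumes a symmetry, a bound on the number of parameters, or a particular form of the deformations.
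\end{abstract}

\section{Introduction}

\subsection{Motivation}

\paragraph{Submanifolds of Wasserstein space.}
Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} model measure-valued data by $m$-dimensional families $\Lambda=\{\lambda_\theta\}$ whose members are moved into one another by gradient velocity fields. They prove that the length metric $\W_\Lambda$ of such a family agrees with the Wasserstein-2 distance $\W$ to leading order. They also prove that the rescaled transport displacements from $\lambda_\theta$ to its neighbors approach an $m$-dimensional linear space. In their experiments the extrinsic curvature of $\Lambda$ shows up twice: as a strict inequality $\W<\W_\Lambda$, and as extra eigenvalues in a principal component analysis of the displacements.

This article asks for which families these errors are absent. The two errors vanish together (Proposition~\ref{prop:equiv}), and they do so precisely when $\Lambda$ is \emph{totally geodesic}. Such a family is locally closed under displacement interpolation, so that optimal transport between nearby members is a finite-dimensional problem.

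\paragraph{Families with explicit optimal transport.}
Two classes of examples are in common use. The first consists of flat families, generated by compatible deformations such as translations, dilations, coordinatewise maps or radial maps \cite{BLL,PZ}. These underlie the exact guarantees for linearized optimal transport and for Wassmap \cite{MC,HHK}.

The second consists of the Gaussian and, more generally, elliptical location-scatter families \cite{Gelbrich,Takatsu}. They are curved, their optimal maps are affine, and their distance is the Bures--Wasserstein distance. They are the standard tractable model in applications such as variational inference and point embeddings \cite{Lambert,MuzCut}. Chen and Li \cite{CL} point out that parametric models are in general not totally geodesic, and name the Gaussian family as the exception.

\paragraph{Earlier characterizations.}
The closest results we know of fix the form of the deformations in advance. Aldroubi, Li and Rohde \cite{ALR} show that for $d\ge2$ only translations and isotropic scalings are compatible with every template. Compatibility of shears is studied in \cite{KKCM}. Aldrigo \cite{Aldrigo} gives a location-scatter family that is not closed under geodesics, and proves closure under barycenters for radially symmetric generators. We leave both the template and the deformations free.

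\subsection{Outline and contribution}

The two classical classes do not exhaust the possibilities. Let $(r,s)$ be the polar coordinates of a uniformly distributed point in the unit disk, and let $\lambda_{\ell_1,\ell_2,\delta}$ be the law of
\begin{equation}\label{eq:intro}
\big(\ell_1\,r\cos s,\ \ \ell_2\,r\sin(s+\delta+r^2/4)\big),\qquad \ell_1,\ell_2>0,\quad |\delta|<3/4 .
\end{equation}
None of these measures is elliptical, and the optimal maps between different values of $\delta$ are nonlinear. Nevertheless the family is totally geodesic, and
\begin{equation}\label{eq:introdist}
4\,\W(\lambda_{\ell_1,\ell_2,\delta},\lambda_{\ell_1',\ell_2',\delta'})^2
=\ell_1^2+\ell_2^2+\ell_1'^2+\ell_2'^2-2\big|\ell_1\ell_1'+\ell_2\ell_2'e^{i(\delta-\delta')}\big| .
\end{equation}

Section~\ref{sec:setup} describes the setting and derives the identities used later. Section~\ref{sec:twisted} constructs the \emph{twisted families} of weight $q\ge1$, of which \eqref{eq:intro} is an instance. Those of weight $1$ depend on free functions and have the geometry of the planar Gaussians. Those of weight $q\ge2$ live on annuli and have a different geometry. We give explicit examples for every $q$.

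The main result is Theorem~\ref{thm:plane} in Section~\ref{sec:plane}:
\begin{quote}
\emph{In the plane, every totally geodesic submanifold is flat or twisted.}
\end{quote}
In particular a curved one has dimension $3$, $4$ or $5$, and its supports are solid ellipses or annuli. If one member is supported on a rectangle, as for images with positive intensity, then $\W_\Lambda=\W$ forces linearized optimal transport to be locally exact.

Section~\ref{sec:high} treats $d\ge3$. Theorem~\ref{thm:high} shows that $\Lambda$ is elliptical as soon as the gradients of its velocity fields, together with the identity, span the symmetric matrices at one smooth boundary point. As a consequence of the two theorems, for $d\ge2$ the anisotropic scalings of a non-elliptical template lie in no totally geodesic submanifold, however many parameters one adds (Corollary~\ref{cor:shear}). We do not obtain a complete classification for $d\ge3$.

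The identities in Lemma~\ref{lem:structure} are the form taken in our setting by O'Neill's equations \cite{ONeill} for Otto's submersion \cite{Otto}; see also \cite{Lott}, and \cite{AG} for the associated holonomy in the Gaussian case. The aim of extracting a group action from O'Neill's tensor follows the work of Gromoll and Grove on metric foliations \cite{GG}. The new ingredients are an identity at extreme points of the support (Lemma~\ref{lem:conormal}) and a reproducing kernel that is constant along the family (Lemma~\ref{lem:kernel}).

\subsection{Notation and setting}

\begin{itemize}
\item $\log_\mu\nu=T-\id$, where $T$ is the optimal map from $\mu$ to $\nu$. For absolutely continuous, compactly supported $\mu$, the gradient $T$ of a convex function is the unique optimal map from $\mu$ to $T_\#\mu$ \cite{Brenier}.
\item $u\cdot v=\sum_ju_jv_j$, with no conjugation for complex vectors. On $\C^2$ we use the real inner product $\langle\zeta,\eta\rangle=\re(\zeta\cdot\bar\eta)$. For vector fields, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\lambda_\theta;\R^d)$.
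\item $DZ$ is the Jacobian matrix of a field $Z$, and $\partial_wZ=DZ\,w$. The symmetric $d\times d$ matrices are denoted by $\Sym(d)$.
\item $dZ\wedge dZ'$ is the two-form $\sum_jdZ^j\wedge dZ'^j$. Its matrix is $DZ^\top DZ'-DZ'^\top DZ$.
\item A trigonometric polynomial may have arbitrary real frequencies.
\end{itemize}

\section{Totally geodesic submanifolds}\label{sec:setup}

\subsection{Parametrized submanifolds}

\begin{assumption}\label{asp}\hfill
\begin{enumerate}[(i)]
\item \textbf{Parameter manifold:} $\cS$ is a connected smooth manifold of dimension $m\ge1$ without boundary.
\item \textbf{Measures:} Each $\lambda_\theta$, $\theta\in\cS$, is an absolutely continuous probability measure on $\R^d$. Its support $K_\theta$ is compact and is the closure of a connected open set.
\item \textbf{Gradient velocity fields:} To each $X\in T_\theta\cS$ belongs a field $B_X=\nabla\phi_X$, linear in $X$. The potential $\phi_X(x)$ is smooth in $(\theta,X,x)$ and compactly supported in $x$, locally uniformly in $\theta$. The form $g(X,Y)=\langle B_X,B_Y\rangle$ is positive definite.
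\item \textbf{Consistency:} For every smooth path $\gamma$, the flow $\varphi_t$ of $B_{\dot\gamma(t)}$ satisfies $(\varphi_t)_\#\lambda_{\gamma(0)}=\lambda_{\gamma(t)}$.
\end{enumerate}
\end{assumption}

\begin{remark}[On the regularity assumptions]
This is a smooth, local version of \cite[Assumption 2.1]{HMST}, with an added condition on the supports. On small balls $\W_\Lambda$ is the Riemannian distance $d_g$ \cite[Section 2.3]{HMST}. No regularity is required of the densities or of $\partial K_\theta$. The assumption holds when a smooth positive density on a smooth compact connected domain is deformed smoothly and nondegenerately, since $\phi_X$ then solves a regular Neumann problem \cite[Section 5.3]{HMST}.
\end{remark}

When $\theta$ is fixed we drop it and write $V=T_\theta\cS$, $BV=\{B_X:X\in V\}$ and $S_X=DB_X$. Smooth fields that agree on $K$ are identified. Since $\inter K$ is dense in $K$, identities on $K$ can be differentiated in $x$. Set
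\[
\cD_\theta=\{w\in C_c^\infty(\R^d;\R^d):\langle w,\nabla f\rangle=0\text{ for all smooth }f\},\qquad
\cD_\theta(x)=\{w(x):w\in\cD_\theta\}.
\]
The following facts follow by differentiating integrals of test functions.
\begin{itemize}
\item The flow of $w\in\cD$ preserves $\lambda$, and hence $K$. The operator $\partial_w$ is skew-symmetric for $\langle\cdot,\cdot\rangle$.
\item A diffeomorphism that carries $\lambda_\theta$ to $\lambda_{\theta'}$ carries $\cD_\theta$ to $\cD_{\theta'}$.
\item If a smooth family of diffeomorphisms pushes a fixed measure to $\lambda_{\gamma(t)}$, then its Eulerian velocity lies in $B_{\dot\gamma(t)}+\cD_{\gamma(t)}$. If that velocity is a gradient, it equals $B_{\dot\gamma(t)}$.
\end{itemize}

For a vector field $X$ on $\cS$ let $\hat X=X+B_X\cdot\nabla_x$, a vector field on $\cS\times\R^d$. Its flow preserves $\{(\theta,x):x\in K_\theta\}$, so identities on this set can be differentiated along $\hat X$. Moreover $X\int F\,d\lambda_\theta=\int\hat XF\,d\lambda_\theta$ for smooth $F(\theta,x)$. With the Levi-Civita connection of $g$, define the tensor
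\begin{equation}\label{eq:defA}
A(X,Y)=\hat XB_Y-B_{\nabla_XY}.
\end{equation}
It is the sum of $S_YB_X$ and a gradient field.

\begin{proposition}\label{prop:equiv}
The following are equivalent. If they hold, we call $\Lambda$ \emph{totally geodesic}.
\begin{enumerate}[(a)]
\item Every point of $\cS$ has a neighborhood on which $\W(\lambda_\theta,\lambda_{\theta'})=d_g(\theta,\theta')$.
\item For every $\theta$, and all $\theta'$ near $\theta$, $\log_{\lambda_\theta}\lambda_{\theta'}\in\{B_X:X\in T_\theta\cS\}$.
\item Along every geodesic $\gamma$ one has $\varphi_t=\id+tB_{\dot\gamma(0)}$ on $K_{\gamma(0)}$.
\item $A(X,X)=0$ on $K_\theta$ for all $\theta$ and $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along a geodesic $\ddot\varphi_t=A(\dot\gamma,\dot\gamma)\circ\varphi_t$, so (c) and (d) are equivalent. For small $X$, locally uniformly in $\theta$, the map $\id+B_X$ is the gradient of a strongly convex function. Hence (c) gives $\log_{\lambda_\theta}\lambda_{\exp_\theta X}=B_X$, and with it (a) and (b).

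For any path on $[0,1]$,
\[
\W(\lambda_{\gamma(0)},\lambda_{\gamma(1)})\le\|\varphi_1-\id\|\le\int_0^1\|\dot\varphi_t\|\,dt=\operatorname{length}(\gamma).
\]
In particular $\W\le d_g$. Under (a), equality holds for short geodesics. Since $\|\dot\varphi_t\|$ is constant, this forces $\dot\varphi_t$ to be constant, which gives (d).

Assume (b) and write $\log_{\lambda_\theta}\lambda_{\theta'}=B_{\Psi(\theta')}$. Then $|\Psi(\theta')|\le d_g(\theta,\theta')$. Let $\Phi(\mu)=(\int\phi_{X_i}d\mu)_i$ for a basis $X_i$ of $V$. The maps $\theta'\mapsto\Phi(\lambda_{\theta'})$ at $\theta$ and $X\mapsto\Phi((\id+B_X)_\#\lambda_\theta)$ at $0$ have the same invertible differential. So $\Psi$ is a local diffeomorphism with $d\Psi_\theta=\id$.

The curve $\gamma(t)=\Psi^{-1}(tX)$ is generated by the maps $\id+tB_X$. Their Eulerian velocity $(\id-(\id+tB_X)^{-1})/t$ is a gradient, so they coincide with $\varphi_t$. Thus $\gamma$ has constant speed and its length equals the $\W$-distance of its endpoints. It is therefore a geodesic, and $A(X,X)=\ddot\varphi_0=0$.
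\end{proof}

\subsection{Structure equations}

For the rest of this section $\Lambda$ is totally geodesic, so $A$ is skew. We use $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Given a geodesic $\gamma$ with $\gamma(0)=\theta$ and a field $Y$ along it, put $S=S_{\dot\gamma(0)}$ and define fields on $K_\theta$ by
\begin{equation}\label{eq:pullback}
\tilde B_Y(t)=B_{Y(t)}\circ\varphi_t,\qquad
\tilde A_Y(t)=(I+tS)^{-1}A(\dot\gamma(t),Y(t))\circ\varphi_t .
\end{equation}
By (c), $D\varphi_t=I+tS$ and $S_{\dot\gamma(t)}\circ\varphi_t=S(I+tS)^{-1}$.

\begin{lemma}\label{lem:structure}
One has $A(X,Y)\in\cD$. On the supports, and for $w\in\cD$,
\begin{gather}
[\hat X,\hat Y]-\widehat{[X,Y]}=2\,\partial_{A(X,Y)},\label{eq:bracket}\\
DA(X,Y)-DA(X,Y)^\top=[S_Y,S_X],\label{eq:curl}\\
\langle A(X,Y),w\rangle=-\langle S_Xw,B_Y\rangle,\label{eq:adjoint}\\
g(R(X,Y)Y,X)=3\|A(X,Y)\|^2.\label{eq:oneill}
\end{gather}
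If $Y$ is parallel along $\gamma$, then $\tilde A_Y$ and its time derivatives lie in $\cD_\theta$, and
\begin{equation}\label{eq:ode}
\tilde B_Y'=(I+tS)\tilde A_Y,\qquad
3S\tilde A_Y+(I+tS)\tilde A_Y'=\tilde B_{R(\dot\gamma,Y)\dot\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:bracket} is differentiation along $\hat XB_Y-\hat YB_X-B_{[X,Y]}=2A(X,Y)$. Applying it to a function $f(x)$ and integrating against $\lambda_\theta$ gives zero, so $A(X,Y)\in\cD$. Since $A(X,Y)-S_YB_X$ is a gradient, \eqref{eq:curl} holds. So does \eqref{eq:adjoint}, after exchanging $X$ and $Y$.

Applying \eqref{eq:bracket} to $B_X$ and using \eqref{eq:defA} twice gives
\[
(\nabla_XA)(Y,X)-(\nabla_YA)(X,X)+B_{R(X,Y)X}=2S_XA(X,Y),
\]
where the values of $A$ are differentiated along $\hat X$ and $\hat Y$. The second term vanishes. Composing with $\varphi_t$ we obtain
\[
\big((I+tS)\tilde A_Y\big)'+2S\tilde A_Y=\tilde B_{R(\dot\gamma,Y)\dot\gamma}.
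\]
This is the second equation in \eqref{eq:ode}, and the first is \eqref{eq:defA}. The field $\tilde A_Y(t)$ is the pull-back of an element of $\cD_{\gamma(t)}$, so it lies in the fixed space $\cD_\theta$, as do its derivatives. Pairing \eqref{eq:ode} at $t=0$ with $B_Y$ and using \eqref{eq:adjoint} gives \eqref{eq:oneill}.
\end{proof}

\begin{remark}[Flat families]\label{rem:flat}
We call $\Lambda$ \emph{flat} if $R\equiv0$. Then $\exp_\theta$ is a local isometry, so for $\theta',\theta''$ near $\theta$
\[
\W(\lambda_{\theta'},\lambda_{\theta''})=\|\log_{\lambda_\theta}\lambda_{\theta'}-\log_{\lambda_\theta}\lambda_{\theta''}\| .
\]
By \eqref{eq:oneill} and \eqref{eq:curl} the matrices $S_X(x)$ commute. These are the compatible families of \cite{BLL,PZ}.
\end{remark}

\begin{lemma}[Radial field]\label{lem:euler}
Let $X_*$ be the gradient of $\theta\mapsto\frac12\int|x|^2d\lambda_\theta$, and let $c=\id-B_{X_*}$. Then $c\perp BV$, $A(\cdot,X_*)=0$, and $\hat Xc=0$ for all $X$.
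\end{lemma}

\begin{proof}
The first claim is $g(X_*,X)=\langle\id,B_X\rangle$. By (c) the second derivative of $\frac12\int|x|^2d\lambda$ along a geodesic is $g(\dot\gamma,\dot\gamma)$, so $\nabla_XX_*=X$. Hence $R(\cdot,\cdot)X_*=0$, and $A(\cdot,X_*)=0$ by \eqref{eq:oneill}. Finally $\hat Xc=B_X-B_{\nabla_XX_*}-A(X,X_*)=0$.
\end{proof}

\subsection{Invariant hypersurfaces}

If a smooth function attains its maximum over $K$ at $x$, then its gradient at $x$ is orthogonal to $\cD(x)$. The next lemma applies at such points. Call $w\in\cD$ \emph{$X$-admissible} if $S_Xw\in BV+\cD$. By \eqref{eq:ode}, every $A(X,Y)$ is $X$-admissible.

\begin{lemma}\label{lem:conormal}
Let $x\in K$, let $n\perp\cD(x)$ be a unit vector, and define $\beta\in V$ by $g(\beta,Y)=n\cdot B_Y(x)$. For every $X$-admissible $w$,
\begin{equation}\label{eq:conormal}
S_X(x)n\cdot w(x)=\langle A(\beta,X),w\rangle .
\end{equation}
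In particular, if $S_X(x)n\perp\cD(x)$, then $A(\beta,X)$ vanishes on all of $K$.
\end{lemma}

\begin{proof}
Write $S_Xw=B_Q+w'$ with $w'\in\cD$. The left side of \eqref{eq:conormal} is
\[
n\cdot B_Q(x)=g(\beta,Q)=\langle S_Xw,B_\beta\rangle,
\]
and \eqref{eq:adjoint} applies. For the last claim take $w=A(\beta,X)$.
\end{proof}

Call an embedded submanifold $N\subset K_\theta$ \emph{invariant} if every field in $\cD_\theta$ is tangent to it. A smooth piece of $\partial K_\theta$ is an example. On an invariant hypersurface we let $n$ be a unit normal and $\beta=\beta_x$ the vector of Lemma~\ref{lem:conormal}, and we write $J_xX$ for the tangential part of $S_X(x)n$.

\begin{lemma}\label{lem:invariant}\hfill
\begin{enumerate}[(i)]
\item Through every $x_0\in K_{\theta_0}$ passes an invariant submanifold of dimension $\dim\cD(x_0)$.
\item An invariant submanifold $N\subset K_{\theta_0}$ extends to a smooth family of invariant submanifolds $N_\theta\subset K_\theta$, for $\theta$ near $\theta_0$, such that every $\hat X$ is tangent to $\cN=\{(\theta,x):x\in N_\theta\}$. For hypersurfaces, $\hat Xn=-J_xX$.
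\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose fields in $\cD$ that form a basis of $\cD(x_0)$ at $x_0$, with flows $\sigma^1,\dots,\sigma^k$. Let $N$ consist of the points $\sigma^1_{t_1}\circ\dots\circ\sigma^k_{t_k}(x_0)$ with small $t_i$. The flows preserve $\cD$. So at each $x\in N$ the space $\cD(x)$ has dimension $k$ and contains $T_xN$.

(ii) Let $\varphi_\theta$ be the time-one flow along the short geodesic from $\theta_0$ to $\theta$, and let $N_\theta=\varphi_\theta(N)$. This is invariant. The field $(X\varphi_\theta)\circ\varphi_\theta^{-1}$ differs from $B_X$ by an element of $\cD_\theta$, which is tangent to $N_\theta$. So $\hat X$ is tangent to $\cN$. Finally, normals are transported by $D\varphi_t^{-\top}$, up to normalization.
\end{proof}

\section{Twisted families}\label{sec:twisted}

\subsection{Definition and main result}

\begin{definition}\label{def:twisted}
Let $q\ge1$ be an integer, let $0\le r_0<r_1$, and let $M=\{re^{is}:r_0\le r\le r_1\}$. Let $\mu$ be a rotation-invariant, absolutely continuous probability measure with support $M$. Let $a,b:[r_0,r_1]\to\C^2$ satisfy
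\begin{equation}\label{eq:ab}
|a|=|b|=r,\qquad q\,a'\cdot b=a\cdot b',\qquad q\,a'\cdot\bar b+a\cdot\bar b'=0,
\end{equation}
and also $a\cdot\bar b=0$ if $q=1$. For $\zeta\in\C^2$ set
\[
Z_\zeta(re^{is})=\re\big(\zeta_1e^{is}a(r)+\zeta_2e^{iqs}b(r)\big)\in\R^2 .
\]
We require that all $Z_\zeta$ are smooth on $M$, and that the open set $\cC$ of those $\zeta$ for which $Z_\zeta$ is an orientation-preserving embedding is nonempty. Given an affine subspace $L\subset\R^2$, the measures
\[
\lambda_{c,\zeta}=(c+Z_\zeta)_\#\mu,\qquad c\in L,\ \zeta\in\cC,
\]
form a \emph{twisted family of weight $q$}.
\end{definition}

Let $\xi=\operatorname{diag}(i,iq)$ and $\kappa=\frac12\int r^2d\mu$. Replacing $\zeta$ by $e^{t\xi}\zeta$ composes $Z_\zeta$ with a rotation. This action of $S^1$ on $\cC$ is therefore free and leaves $\lambda_{c,\zeta}$ unchanged. If $M$ is a disk, smoothness at the origin and $|b|=r$ force $q=1$. The supports are then solid ellipses.

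\begin{theorem}\label{thm:twisted}
Each connected component of $L\times\cC/S^1$ parametrizes a totally geodesic submanifold, and $g$ is the quotient of the metric $|dc|^2+\kappa|d\zeta|^2$.

Let $\zeta,\eta\in\cC$, where $\eta$ is a closest point to $\zeta$ in its $S^1$-orbit. Suppose that $\eta$ is sufficiently close to $\zeta$, or that $M$ is a disk. Then $(c'+Z_\eta)\circ(c+Z_\zeta)^{-1}$ is the optimal map from $\lambda_{c,\zeta}$ to $\lambda_{c',\eta}$, and
\begin{equation}\label{eq:dist}
\W(\lambda_{c,\zeta},\lambda_{c',\eta})^2=|c-c'|^2+\kappa\min_t|\zeta-e^{t\xi}\eta|^2 .
\end{equation}
\end{theorem}

\begin{proof}
For $Z=\re(e^{iks}f(r))$ and $Z'=\re(e^{ils}h(r))$, direct expansion gives
\begin{equation}\label{eq:expand}
dZ\wedge dZ'=\tfrac12\re\Big[ie^{i(k+l)s}(l\,f'\cdot h-k\,f\cdot h')-ie^{i(k-l)s}(l\,f'\cdot\bar h+k\,f\cdot\bar h')\Big]dr\wedge ds .
\end{equation}
By the conditions on $a$ and $b$, the terms that mix them drop out, and
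\begin{equation}\label{eq:two}
dZ_\zeta\wedge dZ_\eta=-\langle\xi\zeta,\eta\rangle\,r\,dr\wedge ds,\qquad
\int_0^{2\pi}Z_\zeta\cdot Z_\eta\,ds=\pi r^2\langle\zeta,\eta\rangle .
\end{equation}
So $\int Z_\zeta\cdot Z_\eta\,d\mu=\kappa\langle\zeta,\eta\rangle$. Also $\int Z_\zeta\,d\mu=0$.

Let $\zeta\in\cC$, and let $\eta\in\C^2$ be \emph{horizontal} at $\zeta$, meaning $\langle\xi\zeta,\eta\rangle=0$. By \eqref{eq:two} the form $Z_\eta\cdot dZ_\zeta$ is closed. Since $\partial_sZ_\zeta=Z_{\xi\zeta}$, its integral over each circle about the origin is zero. It is therefore exact, which means that $Z_\eta\circ Z_\zeta^{-1}$ is a gradient.

To a tangent vector with horizontal lift $(\dot c,\dot\zeta)$ assign the gradient field $(\dot c+Z_{\dot\zeta})\circ(c+Z_\zeta)^{-1}$. Extend its potential beyond the smooth support, using a linear extension operator locally in the parameter and a partition of unity. Along a horizontally lifted path, the flow on the support is $(c_t+Z_{\zeta_t})\circ(c_0+Z_{\zeta_0})^{-1}$. Thus Assumption~\ref{asp} holds with the stated metric. Geodesics of the quotient lift to horizontal straight lines, so Proposition~\ref{prop:equiv}(c) holds. A closest point of an orbit is horizontal, and the claims for $\eta$ near $\zeta$ follow.

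Now let $M$ be a disk. The map $T=Z_\eta\circ Z_\zeta^{-1}$ is a gradient on a convex set, with $T(0)=0$ and $\det DT>0$. So $DT$ is positive definite everywhere or negative definite everywhere. The second case gives $x\cdot T(x)<0$ for $x\neq0$, hence $\langle\zeta,\eta\rangle<0$. Then $-\eta$ would be a closer point of the orbit. So $T$ is the gradient of a convex function.
\end{proof}

\begin{remark}[Curvature]\label{rem:curv}
By O'Neill's formula, the plane spanned by horizontal vectors $X,Y$, orthonormal in $\C^2$, has curvature $3\langle\xi X,Y\rangle^2/(\kappa|\xi\zeta|^2)$. Take $X,Y\perp\zeta$. The Pfaffian of $\xi$ is $\pm q$, so $|\langle\xi X,Y\rangle|=q|\zeta|/|\xi\zeta|$, and the curvature is
\[
\frac{3q^2|\zeta|^2}{\kappa\,(|\zeta_1|^2+q^2|\zeta_2|^2)^2}>0 .
\]
So twisted families are nowhere flat. The cross-sections $|\zeta|=\text{const}$ of the cone $\C^2/S^1$ have constant curvature only for $q=1$.
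\end{remark}

\subsection{Examples}

\begin{example}[Weight one]
For $q=1$ the conditions on $a,b$ say that the matrix with these columns is $rU(r)$, where $U$ is unitary and $U^\top U'$ is symmetric. Equivalently,
\[
U'(r)=iH(r)U(r)\qquad\text{with an arbitrary real symmetric }H(r).
\]
For $H=0$ the maps $Z_\zeta$ are linear and the family is elliptical. Since \eqref{eq:dist} does not involve $H$, every family of weight one is locally isometric to a family of planar Gaussians.

On the unit disk take $a=(r,0)$, $b=(0,-ire^{ir^2/4})$ and $\zeta=(\ell_1,\ell_2e^{i\delta})$. Then $Z_\zeta$ is the map \eqref{eq:intro}. Its Jacobian determinant is
\[
\ell_1\ell_2\big[\cos(\delta+r^2/4)+\tfrac12r^2\sin s\,\cos(s+\delta+r^2/4)\big]\ge\ell_1\ell_2(\cos1-\tfrac12)>0 .
\]
It maps the unit circle bijectively onto an ellipse, so it is an embedding by degree theory. For uniform $\mu$ one has $\kappa=1/4$, and \eqref{eq:dist} becomes \eqref{eq:introdist}.

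The correlation coefficient of this measure is a weighted average of $\sin(\delta+r^2/4)$. An elliptical measure with the same support would have the strictly larger correlation $\sin(\delta+1/4)$. The optimal map multiplies the area inside the ellipse of index $r$ by a constant times $\cos(\delta'+r^2/4)/\cos(\delta+r^2/4)$. So it is not affine when $\delta\ne\delta'$.
\end{example}

\begin{example}[Every weight occurs]
Let $q\ge2$. Let $u$ range over a compact interval in $(0,\operatorname{artanh}(1/q))$, define $v$ by $\tanh v=q\tanh u$, and set
\[
a=(\cosh u,\,-i\sinh v),\qquad b=(\cosh v,\,i\sinh u).
\]
Then $|a|^2=|b|^2=1+\sinh^2u+\sinh^2v$ has positive derivative, so $r=|a|$ can serve as the parameter. The other two equations in \eqref{eq:ab} read
\[
(u'\pm v')(q\sinh u\cosh v-\cosh u\sinh v)=0,
\]
and they hold. The map $Z_{(1,0)}=(\cosh u\cos s,\sinh v\sin s)$ parametrizes an annulus by nested ellipses with positive Jacobian. Hence $(1,0)\in\cC$.
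\end{example}

\section{Classification in the plane}\label{sec:plane}

\subsection{Main result}

\begin{theorem}\label{thm:plane}
Let $d=2$, and let $\Lambda$ satisfy Assumption~\ref{asp} and be totally geodesic. Then exactly one of the following holds.
\begin{enumerate}[(i)]
\item $\Lambda$ is flat.
\item There is a single twisted family such that, near every point of $\cS$, one has $\lambda_\theta=\lambda_{\iota(\theta)}$ for an isometry $\iota$ onto an open subset of $L\times\cC/S^1$.
\end{enumerate}
\end{theorem}

Together with Section~\ref{sec:twisted} and Remark~\ref{rem:flat}, this gives the following.

\begin{corollary}
In the plane, the local geometries of curved totally geodesic submanifolds are open pieces of $\R^k\times\C^2/S^1$, where $k\le2$ and the circle acts with weights $(1,q)$. All $q\ge1$ occur. If $m\notin\{3,4,5\}$, or if some $K_\theta$ is neither a solid ellipse nor a smooth annulus, then linearized optimal transport is locally exact on $\Lambda$.
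\end{corollary}

\subsection{Proof of Theorem~\ref{thm:plane}}

The alternatives exclude each other by Remark~\ref{rem:curv}. Assume that $\Lambda$ is not flat. We find a circle action that preserves one of the measures, and then read off Definition~\ref{def:twisted}. On an invariant arc, $\tau$ is a unit tangent and $j_x(X)=\tau\cdot J_xX=n\cdot S_X(x)\tau$.

\begin{lemma}\label{lem:line}
Let $w\in\cD$, and let $c$ be a smooth gradient field with $\partial_wc=0$ on $K$. Then $w(x)=0$ or $Dc(x)=0$ at each $x\in K$.
\end{lemma}

\begin{proof}
Let $\sigma_t$ be the flow of $w$. From $c\circ\sigma_t=c$ we get $Dc(\sigma_tx)D\sigma_t(x)=Dc(x)$. So the range of $Dc$ is constant along orbits. By symmetry so is its kernel, which contains $w$.

If $w(x)\ne0$ and $Dc(x)\neq0$, the orbit of $x$ thus moves strictly monotonically along a line and is not recurrent. The set of such $x$ is open in $K$ and is $\lambda$-null by Poincar\'e's recurrence theorem. Hence it is empty.
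\end{proof}

\begin{lemma}\label{lem:good}
For some $\theta$ there is a point $x_0$ on an invariant arc in $K_\theta$ such that $j_{x_0}\ne0$ and $A(X,Y)(x_0)\neq0$ for some $X,Y$.
\end{lemma}

\begin{proof}
We first remove flat factors. Call a function on $\cS$ affine if its Hessian vanishes. On a connected open set the affine functions form a space of dimension at most $m+1$, and restriction to a smaller open set is injective. Choose a connected open subset of $\{R\ne0\}$ for which this dimension is maximal. Gradients of affine functions are parallel. So, after shrinking, the set is a Riemannian product of a Euclidean ball and a manifold $\cS'$ of positive dimension, and all local affine functions on $\cS'$ are locally constant. Geodesics of $\cS'$ are geodesics of $\cS$, so we may replace $\cS$ by $\cS'$.

Call a local section $x(\theta)\in K_\theta$ \emph{horizontal} if all $\hat X$ are tangent to its graph. Its coordinates are then affine by (c), hence locally constant. Therefore
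\begin{equation}\label{eq:section}
\text{all fields $B_X$ vanish along every horizontal section.}
\end{equation}

Let $c$ be as in Lemma~\ref{lem:euler}. By \eqref{eq:bracket}, $\partial_{A(X,Y)}c=0$. Suppose $Dc\ne0$ at $(\theta,x)$ with $x\in\inter K_\theta$. By Lemma~\ref{lem:line}, $A$ vanishes near $(\theta,x)$. By \eqref{eq:bracket} and Frobenius' theorem, horizontal sections fill a neighborhood of this point. So all $B_X$ vanish there, and $Dc=I$.

As $\inter K_\theta$ is connected, either $Dc\equiv0$ on it or all $B_X$ vanish on it. The latter is excluded because $g$ is positive definite. Hence $c$ is constant on $K_\theta$, and $B_{X_*}(x)=x-c$.

Fix $\theta$, and let $x_1\in K_\theta$ be a point farthest from $c$. Then $B_{X_*}(x_1)\ne0$ and $\dim\cD(x_1)\le1$. If $\cD(x_1)=0$, Lemma~\ref{lem:invariant} gives a horizontal section through $x_1$, contrary to \eqref{eq:section}. So there is an invariant arc through $x_1$. It has nonzero curvature at $x_1$, because it touches a circle there from the inside.

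Form $\cN$, and shrink it so that the curvature of the arcs and $B_{X_*}$ are nonzero on it. By Frobenius' theorem and \eqref{eq:section}, $A$ is nonzero on some open subset of $\cN$. If $j$ vanished on that subset, then $\hat Xn=0$ there for all $X$. By \eqref{eq:bracket} this gives $\partial_{A(X,Y)}n=0$, contrary to the nonzero curvature.
\end{proof}

Let $\cH\subset\cD$ be the span of all $A(X,Y)$, and let $\cA=BV\oplus\cH$. These spaces are finite-dimensional. For $N\subset K$ let $E_N$ be the orthogonal complement in $\cA$ of the fields that vanish on $N$. Each element of $\cA$ agrees on $N$ with exactly one element of $E_N$.

\begin{lemma}\label{lem:kernel}
If $N$ is an invariant arc on which $j_x\neq0$, then $\partial_wE_N\subset E_N$ for all $w\in\cH$.
\end{lemma}

\begin{proof}
We work on the part of $\cN$ where $j_x\ne0$. By Lemma~\ref{lem:conormal}, $A(\beta_x,X)$ vanishes on $\ker j_x$. So $A(\beta_x,X)=j_x(X)w_x$ for a field $w_x\in\cH$ that does not depend on $X$ and depends smoothly on $(\theta,x)$. For $e\in\R^2$ put
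\[
k_{x,e}=B_Q+(e\cdot\tau)\,w_x,\qquad\text{where }g(Q,Y)=e\cdot B_Y(x)\text{ for all }Y .
\]
If $j_x(X)\ne0$, then \eqref{eq:conormal} gives $\tau\cdot w(x)=\langle w_x,w\rangle$ for $X$-admissible $w$. Hence
\begin{equation}\label{eq:reproduce}
\langle k_{x,e},Z\rangle=e\cdot Z(x)\qquad\text{for }Z=B_Y+w\text{ with $w$ $X$-admissible}.
\end{equation}
The fields $A(X,Y)$ with $j_x(X)\ne0$ span $\cH$. So \eqref{eq:reproduce} holds on $\cA$, and $E_N$ is the span of the $k_{x,e}$ with $x\in N$.

We claim that $k(t)=k_{\varphi_t(x),e}\circ\varphi_t$ is constant along a short geodesic with $j_x(\dot\gamma(0))\ne0$. Use the notation \eqref{eq:pullback}, with $Y$ running through a parallel frame. Let $\cM_l$ be the module over smooth functions of $t$ generated by the curves $\tilde B_Y$ and $(I+tS)\tilde A_Y^{(i)}$, $i<l$. By \eqref{eq:ode}, $\cM_0'\subset\cM_1$, and
\[
(3+l)\,S\tilde A_Y^{(l)}+(I+tS)\tilde A_Y^{(l+1)}=\big(\tilde B_{R(\dot\gamma,Y)\dot\gamma}\big)^{(l)} .
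\]
Suppose $\cM_i'\subset\cM_{i+1}$ for $i\le l$. Then the right side lies in $\cM_l$, so $S\tilde A_Y^{(l)}\in\cM_{l+2}$, and therefore $\cM_{l+1}'\subset\cM_{l+2}$. By induction $\cM=\bigcup_l\cM_l$ is closed under differentiation and contains all $S\tilde A_Y^{(l)}$.

The latter property shows that each $Z\in\cM$ has the form $Z(t)=(B_Y+w)\circ\varphi_t$ with $w$ $\dot\gamma(t)$-admissible. So \eqref{eq:reproduce} gives, with the fixed inner product of $L^2(\lambda_{\gamma(0)})$,
\[
\langle k(t),Z(t)\rangle=e\cdot Z(t)(x)\qquad\text{for all }Z\in\cM .
\]
Differentiating, and using the same identity for $Z'$, yields $\langle k',Z\rangle=0$. Now $k\in\cM$, because $w_x=A(\beta_x,\dot\gamma)/j_x(\dot\gamma)$. Taking $Z=k'$ proves the claim.

Thus the function $(\theta,x,y)\mapsto k_{x,e}(y)$, for $y\in K_\theta$, is annihilated by $X+B_X(x)\cdot\nabla_x+B_X(y)\cdot\nabla_y$. This holds when $j_x(X)\ne0$, and by linearity for all $X$. Taking commutators as in \eqref{eq:bracket}, we obtain for $w\in\cH$ with flow $\sigma_t$
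\[
\partial_wk_{x,e}=-\frac{d}{dt}\Big|_{t=0}k_{\sigma_t(x),e}\in E_N.\qedhere
\]
\end{proof}

Until the last paragraph of the proof, we fix $\theta$ and $x_0$ as in Lemma~\ref{lem:good}.

\paragraph{A closed orbit.}
Choose $w\in\cH$ with $w(x_0)\ne0$, and $X_0$ with $j_{x_0}(X_0)\ne0$. Let $x(t)$ be the orbit of $x_0$ under $w$. Since the flow preserves $\cD$, every short piece of the orbit is an invariant arc. Put
\[
\Delta(t)=\det\Big(w(x(t)),\frac d{dt}B_{X_0}(x(t))\Big)=\pm|w(x(t))|^2\,j_{x(t)}(X_0).
\]
Near a time with $\Delta\ne0$, Lemma~\ref{lem:kernel} applies, and the flow acts on $E_N$ by the orthogonal maps $e^{t\partial_w}$. So on any interval where $\Delta\ne0$, the functions $Z(x(t))$, $Z\in\cA$, are trigonometric polynomials.

The polynomials found near $t=0$ represent these functions for all times. Indeed, suppose they do so on $[0,T]$. Then the smooth function $\Delta$ has at $T$ the Taylor series of a nonzero trigonometric polynomial, so $\Delta\ne0$ on some interval $(T,T+\varepsilon)$. There each $Z(x(t))$ is a trigonometric polynomial with the same Taylor series at $T$, hence the same one. Negative times are treated likewise. In particular the zeros of $\Delta$ are isolated.

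Taking $Z=w$, and using that $K$ is bounded, we find that $x(t)$ is a nonconstant trigonometric polynomial. It is therefore a recurrent orbit of a planar flow, and by the Poincar\'e--Bendixson theorem it is periodic. Let $\Gamma$ be this embedded closed curve and let $E=E_\Gamma$. This space is the sum of the $E_N$ over the arcs where $\Delta\ne0$. Hence
\begin{equation}\label{eq:Einv}
\partial_{w'}E\subset E\qquad\text{for all }w'\in\cH .
\end{equation}

\paragraph{A circle action.}
Let $(Z_\alpha)$ be an orthonormal basis of $E$. By \eqref{eq:Einv}, the quadratic form $\sum_\alpha|dZ_\alpha|^2$ on $\Gamma$ is preserved by the flows of all $w'\in\cH$. It is nonzero because $w$ is not constant on $\Gamma$. As the flow of $w$ is transitive on $\Gamma$, it is a Riemannian metric. The Killing fields of a circle form a line, so $\cH|_\Gamma=\R\,w|_\Gamma$.

Write $\cH=\R w_0\oplus\cH_0$ orthogonally, where $\cH_0$ consists of the fields vanishing on $\Gamma$. Scale $w_0$ so that $\Gamma$ has minimal period $2\pi$ under its flow $\sigma_t$. Let $V_0=\{Y:B_Y|_\Gamma=0\}$ and $V_1=V_0^\perp$. A gradient has zero circulation around $\Gamma$, and $w_0$ does not. So $B_Y+w'$ vanishes on $\Gamma$ only if both terms do, and
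\begin{equation}\label{eq:E}
E=BV_1\oplus\R w_0 .
\end{equation}

Let $\xi$ be the skew operator $\partial_{w_0}$ on $E$. Then $Z\circ\sigma_t=e^{t\xi}Z$ on $K$ for $Z\in E$, and
\[
\sigma_t-\id=\int_0^te^{s\xi}w_0\,ds\in E .
\]
For $t=2\pi$ this field vanishes on $\Gamma$, hence on $K$. So $\sigma$ is an effective circle action on $K$ that preserves $\lambda$.

The fixed set of this action is nowhere dense in the connected manifold $\inter K$. By Lemma~\ref{lem:line}, every $\sigma$-invariant gradient field is therefore constant. Let $c=\frac1{2\pi}\int_0^{2\pi}\sigma_t\,dt$ and $z=\id-c\in E$. Then $\xi z=w_0$. So $z$ and $\ker\xi$ are orthogonal to $w_0$, and by \eqref{eq:E} they consist of gradients. It follows that $c$ and the elements of $\ker\xi$ are constant fields. The space $E'=\xi E$ contains $z$ and $w_0$.

\paragraph{The dimension of $E'$.}
Let $X\in V_1$ and $w'\in\cH_0$. Then $\partial_{w'}B_X$ lies in $E$ and vanishes on $\Gamma$, so it is zero. Now \eqref{eq:adjoint} gives
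\begin{equation}\label{eq:Aw}
A(X,Y)=-\langle\xi B_X,B_Y\rangle\,w_0/\|w_0\|^2\qquad(X\in V_1,\ Y\in V).
\end{equation}
Put $\omega=dz\wedge dw_0/\|w_0\|^2$. We claim that
\begin{equation}\label{eq:moment}
dZ\wedge dZ'=\langle\xi Z,Z'\rangle\,\omega\qquad\text{for all }Z,Z'\in E .
\end{equation}
For $Z,Z'\in BV_1$ this follows from \eqref{eq:curl} and \eqref{eq:Aw}. For $Z=z$ it holds for all $Z'\in E$, by \eqref{eq:E} and the definition of $\omega$. The Lie derivative of this case along $w_0$ is
\[
dw_0\wedge dZ'+\langle w_0,\xi Z'\rangle\,\omega=\langle w_0,Z'\rangle\,\mathcal L_{w_0}\omega .
\]
The choice $Z'=w_0$ shows that $\mathcal L_{w_0}\omega=0$. What remains is \eqref{eq:moment} for $Z=w_0$, and the claim is proved.

The form $\omega$ has no zero in $K$. At a zero $x$, \eqref{eq:moment} with $Z=z$ would make all $DZ'(x)$ symmetric. The matrices $D\sigma_t(x)=D(e^{t\xi}z)(x)$ would then be symmetric and invertible, hence positive definite by continuity. But their average is $Dc=0$.

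By \eqref{eq:moment}, the map $Z\mapsto DZ(x)$ is consequently injective on $E'$ for each $x$. So $\dim E'$ is $2$ or $4$. If it were $2$, then $S_X$ would be scalar for $X\in V_1$. Since $S_Y\tau=0$ on $\Gamma$ for $Y\in V_0$, we would get $j_{x_0}=0$. Hence $\dim E'=4$.

The gradients in $E'$ form a three-dimensional space, so $\{S_X(x):X\in V_1\}=\Sym(2)$ at every $x$. For $Y\in V_0$, \eqref{eq:Aw} and \eqref{eq:curl} show that $S_Y$ commutes with these matrices and is scalar. A scalar Hessian is locally constant, by the symmetry of third derivatives. So $B_Y$ is affine, and it vanishes on $\Gamma$. Hence $V_0=0$ and
\begin{equation}\label{eq:BV}
BV=\ker\xi\oplus\{Z\in E':\langle\xi z,Z\rangle=0\}.
\end{equation}

\paragraph{The normal form.}
The eigenvalues of $\xi$ on $E'$ are $\pm ip,\pm iq$ with integers $1\le p\le q$. Choose a real-linear isometry $\C^2\to E'$, $\zeta\mapsto Z_\zeta$, that turns $\xi$ into $\operatorname{diag}(ip,iq)$. Then
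\[
Z_\zeta=\re(\zeta_1F_1+\zeta_2F_2),\qquad F_1\circ\sigma_t=e^{ipt}F_1,\quad F_2\circ\sigma_t=e^{iqt}F_2,
\]
with smooth $F_1,F_2:K\to\C^2$.

To see that $p=1$ we use Hopf's secant argument. We may assume $q\ge2$. For $0<h<2\pi$ the loop $s\mapsto\sigma_{s+h}(x_0)-\sigma_s(x_0)$ avoids the origin. Its winding number is independent of $h$. Letting $h\to0$ shows that it is the turning number of $\Gamma$, which is $\pm1$. For $h=2\pi/q$ the frequency $q$ cancels, so the loop has period $2\pi/p$ and its winding number is divisible by $p$. Hence $p=1$.

Contract \eqref{eq:moment} with $w_0$, for the pairs $Z_{(1,0)},Z_{(i,0)}$ and $Z_{(0,1)},Z_{(0,i)}$. This gives
\[
d|F_1|^2=2\,\omega(w_0,\cdot)=d|F_2|^2 .
\]
Both $|F_1|^2$ and $|F_2|^2$ have mean $2$, so $|F_1|=|F_2|=:r$. Where $w_0\ne0$ we have $r>0$ and $dr\ne0$. At a zero of $w_0$ all fields in $E'$ vanish, so the only possible fixed point is $c$.

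The action is free on the connected set $O=\inter K\cap\{w_0\ne0\}$. Indeed, an element that fixes $x\in O$ has finite order and preserves $w_0(x)$ and $dr(x)$. So it has trivial differential at $x$ and is the identity. The quotient $O/S^1$ is a connected curve on which $r$ has no critical point, so $r$ identifies it with an interval $(r_0,r_1)$.

At each end of this interval the nested orbits converge to a boundary orbit, along which $dr\ne0$, or shrink to the fixed point, which is then interior. In the second case, linearize the action near the fixed point. There $r^2$ is a smooth rotation-invariant function with a nondegenerate minimum, because $DF_1\ne0$. So the linearizing coordinate can be rescaled smoothly to have modulus $r$.

Choosing a transversal curve, we obtain an equivariant diffeomorphism from $M=\{re^{is}:r_0\le r\le r_1\}$ onto $K$. It pulls $\lambda$ back to a rotation-invariant measure $\mu$, and it gives $F_1=e^{is}a(r)$ and $F_2=e^{iqs}b(r)$.

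By \eqref{eq:moment}, $dZ_{(\zeta_1,0)}\wedge dZ_{(0,\zeta_2)}=0$ for all $\zeta_1,\zeta_2$. By \eqref{eq:expand} this yields the differential equations in \eqref{eq:ab}. For $q=1$ the last of them says that $a\cdot\bar b$ is constant. The constant is zero because $Z_{(\zeta_1,0)}\perp Z_{(0,\zeta_2)}$.

Write $z=Z_\zeta$. Then $c+Z_\zeta$ is the diffeomorphism $M\to K$. Replacing $s$ by $-s$ and conjugating $a,b,\zeta$ if necessary, we have $\zeta\in\cC$. With $L=c+\ker\xi$, we have found a twisted family such that $\lambda_\theta=\lambda_{c,\zeta}$. By \eqref{eq:BV} it has the same velocity fields as $\Lambda$ at this measure.

\paragraph{From one parameter value to all.}
Call $\theta$ \emph{matched} if $\lambda_\theta=\lambda_{c,\zeta}$ for some $(c,\zeta)$ in this twisted family and the two spaces of velocity fields agree. Let $\theta$ be matched, and let $\exp_\theta X$ lie in a normal ball about $\theta$. Then
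\[
(\id+B_X)\circ(c+Z_\zeta)=c'+Z_{\zeta'},
\]
where $(c',\zeta')\in L\times\C^2$ depends affinely on $X$. By (c) this map is an orientation-preserving embedding, and it pushes $\mu$ to $\lambda_{\exp_\theta X}$.

Set $\iota(\exp_\theta X)=(c',[\zeta'])$. By uniqueness of gradient velocities, $d\iota$ preserves velocity fields. The dimensions agree, so $\iota$ is a local isometry and the whole ball is matched. Since normal radii are locally bounded below, the matched set is open and closed. This completes the proof.\hfill$\square$

\section{Rigidity in higher dimensions}\label{sec:high}

\subsection{Definition and main result}

\begin{definition}
A point $x\in K_\theta$ is \emph{full} if $\{S_X(x):X\in T_\theta\cS\}+\R I=\Sym(d)$. A measure is \emph{elliptical} if it is an invertible affine image of a rotation-invariant measure.
\end{definition}

Fullness is an open condition on $(\theta,x)$. In a twisted family every point is full, by \eqref{eq:two} and the dimension count above. For $d\ge3$ this property leaves no room for twisting.

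\begin{theorem}\label{thm:high}
Let $d\ge3$, and let $\Lambda$ satisfy Assumption~\ref{asp} and be totally geodesic. Suppose that for some $\theta_0$ there is a full boundary point near which $K_{\theta_0}$ is a smooth domain, or that all points of $K_{\theta_0}$ are full. Then $\lambda_{\theta_0}$ is elliptical, every $\lambda_\theta$ is an affine image of it, and all velocity fields are affine on the supports.
\end{theorem}

\begin{corollary}\label{cor:shear}
Let $d\ge2$, and let $\Lambda$ be totally geodesic. If the velocity fields at $\lambda_\theta$ include $x\mapsto Sx$ for all $S\in\Sym(d)$, then $\lambda_\theta$ is elliptical.
\end{corollary}

\begin{proof}
For $d\ge3$ apply Theorem~\ref{thm:high}. For $d=2$ the family is not flat, by \eqref{eq:curl}, so it is twisted. Regard the $Z_\eta$ as fields on the support. Modulo constants the velocity fields form a three-dimensional space, so $Z_\eta$ is affine for horizontal $\eta$.

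The $\eta$ for which both $\eta$ and $\xi\eta$ are horizontal form a space of dimension at least two. Every plane in $\Sym(2)$ contains an invertible matrix, so $DZ_\eta$ is invertible for one such $\eta$. The generator $w_0$ of the circle action satisfies $DZ_\eta\,w_0=Z_{\xi\eta}$, so it is affine. A planar measure preserved by a circle of affine maps is elliptical.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

Call a symmetric matrix \emph{uniaxial} if it has the form $\alpha_0I+\alpha\nu\nu^\top$ with $|\nu|=1$. If $\alpha\ne0$, the line $\R\nu$ is its axis.

\begin{lemma}\label{lem:rankone}
Let $x,n,\beta$ be as in Lemma~\ref{lem:conormal}, and let $U_x=\{X:S_X(x)n\in\R n\}$. At every full point $y\in K$ the matrix $S_\beta(y)$ has rank at most one. If it is nonzero, with axis $\R\nu$, then $\dim\cD(x)=d-1$ and
\begin{equation}\label{eq:U}
U_x=\{X:S_X(y)\nu\in\R\nu\}.
\end{equation}
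\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conormal} and \eqref{eq:curl}, $S_\beta(y)$ commutes with $S_X(y)$ whenever $S_X(x)n\perp\cD(x)$. Since $y$ is full, its centralizer in $\Sym(d)$ has codimension at most $\dim\cD(x)\le d-1$. For a matrix with eigenvalue multiplicities $m_i$ this codimension is $\sum_{i<k}m_im_k$. So $S_\beta(y)=\alpha_0I+\alpha\nu\nu^\top$ is uniaxial. If $\alpha\ne0$, the codimension is exactly $d-1$, which gives $\dim\cD(x)=d-1$ and \eqref{eq:U}.

It remains to show that $\alpha_0=0$. Follow a geodesic with initial velocity $X\in U_x$, moving $x$ and $y$ by $\varphi_t$. As $n$ is an eigenvector of $D\varphi_t(x)$, it stays orthogonal to $\cD_{\gamma(t)}(\varphi_tx)$, and it stays an eigenvector of $S_{\dot\gamma}(\varphi_tx)$. Since $n\cdot A(\dot\gamma,\cdot)(\varphi_tx)=0$, the corresponding $\beta(t)$ is parallel. Also $A(\dot\gamma,\beta)=0$ by Lemma~\ref{lem:conormal}. Hence $B_{\beta(t)}\circ\varphi_t=B_\beta$, and
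\[
S_{\beta(t)}(\varphi_ty)=S_\beta(y)\,(I+tS_X(y))^{-1}.
\]
For small $t$ the point $\varphi_ty$ is full, so this matrix is uniaxial.

Suppose $\alpha_0\ne0$. If $\alpha\ne0$, use \eqref{eq:U} to choose $X\in U_x$ with $S_X(y)$ non-scalar on $\nu^\perp$. The displayed matrix then has at least three eigenvalues for small $t\ne0$, a contradiction. If $\alpha=0$, all matrices in $\{S_X(y):X\in U_x\}+\R I$ would be uniaxial. This space has dimension at least $d(d-1)/2+1\ge4$. It would contain $\nu_1\nu_1^\top-\nu_2\nu_2^\top$ with independent $\nu_1,\nu_2$, which has three distinct eigenvalues. This is again a contradiction.
\end{proof}

\paragraph{An invariant hypersurface with a full point.}
Under the first hypothesis, the smooth piece of the boundary is such a hypersurface. Under the second, translate so that $\lambda_{\theta_0}$ has mean zero, and take $c$ from Lemma~\ref{lem:euler}. By \eqref{eq:curl}, $Dc$ commutes with all $S_X$, so it is scalar at full points. Along geodesics $Dc(\varphi_ty)=Dc(y)(I+tS_X(y))^{-1}$, and this must be scalar too. Hence $Dc=0$ on $K$. So $c$ is constant, and $0=\langle c,\id-c\rangle=-|c|^2$. Thus $B_{X_*}=\id$.

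Let $x_0\in K$ maximize $|x|$ and let $n=x_0/|x_0|$. If $\dim\cD(x_0)<d-1$, then $B_\beta$ is constant by Lemma~\ref{lem:rankone}. This gives the contradiction $|x_0|=g(\beta,X_*)=\langle B_\beta,\id\rangle=0$. So Lemma~\ref{lem:invariant} provides the hypersurface.

In both cases let $x_0\in N$ be the full point, and shrink $\cN$ so that all its points are full. Then $J_x$ maps onto $T_xN$ and has kernel $U_x$. Lemma~\ref{lem:rankone} with $y=x$ shows that on $\cN$
\begin{equation}\label{eq:nn}
S_{\beta_x}(x)\in\R\,nn^\top .
\end{equation}

\paragraph{A strict inequality.}
We claim that for every nonzero $\tau\in T_{x_0}N$,
\begin{equation}\label{eq:positive}
n\cdot S_{\partial_\tau\beta}(x_0)\,\tau>0 .
\end{equation}
Let $e=\partial_\tau n$. Define $P,Q\in V$ by $g(P,Y)=n\cdot S_Y(x_0)\tau$ and $g(Q,Y)=e\cdot B_Y(x_0)$. Then $\partial_\tau\beta=P+Q$, and $n\cdot S_P(x_0)\tau=g(P,P)>0$ by fullness.

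To treat $Q$, choose $X$ with $J_{x_0}X=e$ and put $w=A(\beta,X)$. Follow the geodesic with initial velocity $X$, moving $x_0$ by $\varphi_t$. At $t=0$ we have $\dot n=-e$, so $\nabla_X\beta=-Q$ and
\[
\frac d{dt}\Big|_{t=0}B_{\beta(t)}\circ\varphi_t=-B_Q-w .
\]
The vector $D\varphi_t(x_0)\tau$ is tangent to $N_{\gamma(t)}$. So by \eqref{eq:nn}, the derivative of $B_{\beta(t)}\circ\varphi_t$ at $x_0$ in direction $\tau$ vanishes for all $t$. Therefore $S_Q\tau=-Dw\,\tau$ at $x_0$. Differentiating $n\cdot w=0$ along $N$ and using \eqref{eq:conormal} gives
\[
n\cdot S_Q(x_0)\tau=e\cdot w(x_0)=\|w\|^2\ge0 .
\]
This proves \eqref{eq:positive}.

\paragraph{Regular points.}
Call $y\in K$ \emph{regular} if it is full, $S_{\beta_{x_0}}(y)\ne0$, and the map sending $x\in N$ to the axis of $S_{\beta_x}(y)$ has invertible differential at $x_0$. This condition is open in $K$. It depends on $y$ only through the linear map $X\mapsto S_X(y)$.

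The point $x_0$ is regular. Suppose first that $S_{\beta_{x_0}}(x_0)=0$. For every smooth section $X(x)$ of the bundle $U_x$ we have $[S_{\beta_x}(x_0),S_{X(x)}(x_0)]=0$. Differentiating at $x_0$ shows that $S_{\partial_\tau\beta}(x_0)$ commutes with all symmetric matrices that have $n$ as an eigenvector. So $n$ is one of its eigenvectors, contrary to \eqref{eq:positive}. Hence $S_{\beta_x}(x_0)=\alpha(x)\nu(x)\nu(x)^\top$ with $\alpha(x_0)\ne0$ and $\nu(x_0)=n$. Now \eqref{eq:positive} reads $\alpha\,\tau\cdot\partial_\tau\nu>0$, so $d\nu$ is invertible.

\paragraph{The velocity fields are affine.}
Let $U$ consist of those $X$ that lie in $U_x$ for all $x$ near $x_0$. At a regular point $y$ the axes of the matrices $S_{\beta_x}(y)$ fill an open set. So $X\mapsto S_X(y)$ maps onto $\Sym(d)$. By \eqref{eq:U}, $S_X(y)$ is scalar exactly when $X\in U$. Since $U$ does not depend on $y$, it follows that $D^3\phi_X=0$ at regular interior points for $X\in U$.

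Fix a regular interior point $y$. By what was just shown, $D^3\phi_X(y)=T(S_X(y))$ for a linear map $T$ on $\Sym(d)$ with $T(I)=0$. Consider the polynomial
\[
p(\nu,h)=T(\nu\nu^\top)[h,h,h].
\]
The matrices $S_{\beta_x}$ have rank one near $y$. So their first derivatives at $y$ vanish, as bilinear forms, on the orthogonal complement of the axis. Hence $p$ and $\nabla_hp$ vanish for $h\perp\nu$. This holds for $\nu$ in an open set. Writing $h=|\nu|^2h'-(\nu\cdot h')\nu$ makes it a polynomial identity, so it holds for all $\nu$.

On the smooth part of the hypersurface $\nu\cdot h=0$, the differential $dp$ is a multiple of $d(\nu\cdot h)$. Since $\nabla_hp=0$ there, the multiple is zero. So for fixed $h\ne0$ the quadratic form $p(\cdot,h)$ equals $C(h)(\nu\cdot h)^2$ for some number $C(h)$. Summing over an orthonormal basis of vectors $\nu$ gives
\[
C(h)|h|^2=T(I)[h,h,h]=0 .
\]
Thus $T=0$.

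All $S_X$ are therefore constant on each component of the nonempty open set of regular interior points. By continuity, the points in the closure of a component are regular too. As $\inter K$ is connected, all $B_X$ are affine on $K$.

\paragraph{The measures are elliptical.}
The argument applies to every $\theta$ near $\theta_0$, because $N_\theta$ still contains a full point. So by \eqref{eq:defA} the fields $A(X,Y)$ are affine. By \eqref{eq:curl} they span a space of dimension at least $d(d-1)/2$. Their flows preserve the mean and covariance of $\lambda_{\theta_0}$. In affine coordinates in which these are $0$ and $I$, the fields lie in $\mathfrak{so}(d)$ and hence span it. So $\lambda_{\theta_0}$ is elliptical.

Finally, suppose that $\lambda_\theta$ is an invertible affine image of $\lambda_{\theta_0}$ and has affine velocity fields. By (c), the measures in a normal ball about $\theta$ are its images under a smooth family of affine maps. For an elliptical measure every affine field is the sum of an affine gradient and an element of $\cD$. So the velocity fields are affine throughout the ball. The set of such $\theta$ is thus open and closed, which completes the proof.\hfill$\square$

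\section{Conclusion and outlook}

In the plane, the equality case $\W_\Lambda=\W$ of the comparison in \cite{HMST} consists of the flat families and the twisted families. The latter give non-elliptical models with explicit distances, geodesics and nonlinear transport maps. They also show a limit of distance-based manifold learning: the measures \eqref{eq:intro} have exactly the pairwise distances of a family of Gaussians, although none of them is elliptical.

For $d\ge3$ we have classified only the families that satisfy a fullness hypothesis. Products of twisted, elliptical and flat families show that the general list is longer, and it is natural to ask whether every totally geodesic submanifold comes from the action of a compact group. Our proofs also use compactness of the supports, to find extreme points, and smoothness of the velocity fields. Densities with unbounded support, and the $C^1$ fields allowed in \cite{HMST}, remain open.

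\begin{thebibliography}{99}
\bibitem{AG} M.~Abdelgalil and T.~T.~Georgiou, \emph{The holonomy of optimal mass transport: the Gaussian-linear case}, arXiv:2408.14707.
\bibitem{Aldrigo} P.~Aldrigo, \emph{On the closure under barycenters of location-scatter families with a normalized generator}, arXiv:2610.32446.
\bibitem{ALR} A.~Aldroubi, S.~Li and G.~K.~Rohde, \emph{Partitioning signal classes using transport transforms for data analysis and machine learning}, arXiv:2008.03452.
\bibitem{BLL} E.~Boissard, T.~Le~Gouic and J.-M.~Loubes, \emph{Distribution's template estimate with Wasserstein metrics}, Bernoulli 21 (2015).
\bibitem{Brenier} Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991).
\bibitem{CL} Y.~Chen and W.~Li, \emph{Optimal transport natural gradient for statistical manifolds with continuous sample space}, arXiv:1805.08380.
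\bibitem{Gelbrich} M.~Gelbrich, \emph{On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces}, Math. Nachr. 147 (1990).
\bibitem{GG} D.~Gromoll and K.~Grove, \emph{The low-dimensional metric foliations of Euclidean spheres}, J. Differential Geom. 28 (1988).
\bibitem{HHK} K.~Hamm, N.~Henscheid and S.~Kang, \emph{Wassmap: Wasserstein isometric mapping for image manifold learning}, SIAM J. Math. Data Sci. 5 (2023).
\bibitem{HMST} K.~Hamm, C.~Moosm\"uller, B.~Schmitzer and M.~Thorpe, \emph{Manifold learning in Wasserstein space}, arXiv:2311.08549.
\bibitem{KKCM} V.~Khurana, H.~Kannan, A.~Cloninger and C.~Moosm\"uller, \emph{Supervised learning of sheared distributions using linearized optimal transport}, Sampl. Theory Signal Process. Data Anal. 21 (2023).
\bibitem{Lambert} M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel and P.~Rigollet, \emph{Variational inference via Wasserstein gradient flows}, Adv. Neural Inf. Process. Syst. 35 (2022).
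\bibitem{Lott} J.~Lott, \emph{Some geometric calculations on Wasserstein space}, Comm. Math. Phys. 277 (2008).
\bibitem{MC} C.~Moosm\"uller and A.~Cloninger, \emph{Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations}, Inf. Inference 12 (2023).
\bibitem{MuzCut} B.~Muzellec and M.~Cuturi, \emph{Generalizing point embeddings using the Wasserstein space of elliptical distributions}, arXiv:1805.07594.
\bibitem{ONeill} B.~O'Neill, \emph{The fundamental equations of a submersion}, Michigan Math. J. 13 (1966).
\bibitem{Otto} F.~Otto, \emph{The geometry of dissipative evolution equations: the porous medium equation}, Comm. Partial Differential Equations 26 (2001).
\bibitem{PZ} V.~M.~Panaretos and Y.~Zemel, \emph{An Invitation to Statistics in Wasserstein Space}, Springer, 2020.
\bibitem{Takatsu} A.~Takatsu, \emph{Wasserstein geometry of Gaussian measures}, Osaka J. Math. 48 (2011).
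\end{thebibliography}

\end{document}
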